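\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Exact Certification of Many Risks Is Undecidable for Projective
Boundaries and Nondegenerate Linear Scenario Programs}
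\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision computed from several independent data sets carries one violation
risk for each of them. A joint certificate confines these risks to a region
that depends on the observed numbers of boundary samples. For one risk, the
worst-case failure probability of a nondecreasing upper bound over scenario
programs is given by a finite recursion. We show that no such exact method
exists for many risks. With 61 risks and one observation per data set, no
algorithm decides whether a monotone semialgebraic certificate is valid at a
given rational confidence level. With 81 risks, the same holds at every fixed
vector of positive sample sizes, for semialgebraic certificates that need not
be monotone. With 60 risks, no algorithm decides whether a rational linear
inequality is satisfied by all complexity profiles. These results hold for
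multi-risk projective boundary schemes, and also for the subclass of
nondegenerate linear scenario programs of unrestricted dimension. On the
positive side, for any number of risks and bounded sample sizes, explicit
polytopes approximate the convex hull of the admissible profiles to any
prescribed accuracy.
\end{abstract}

\noindent\textbf{Keywords:} scenario optimization; multi-risk certification;
complexity profile; projective boundary; undecidability.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} Primary 90C15,
03D35; Secondary 62G15, 68Q32.

\section{Introduction}

This paper asks whether the exact finite-sample theory of scenario
optimization extends from one violation risk to many. A decision is computed
from $H$ independent blocks of observations, one for each criterion or agent.
The user sees the vector $K_N$ that counts, block by block, the observations
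determining the decision. The user wants to bound the vector $V_N$ of the
probabilities that a fresh observation from each block is rejected. A
certificate is a family of regions $\cC_k\subseteq[0,1]^H$, and it is valid at
level $\beta$ if
\begin{equation}\label{eq:valid}
  \Pp\{V_N\notin\cC_{K_N}\}\le\beta
\end{equation}
for every problem in the class of interest and all sampling laws.

For $H=1$ there is an exact answer for upper bounds. The beta bound for convex
programs \cite{CG08} was followed by bounds that depend on the observed
complexity \cite{CG18,GC22}. Calafiore \cite[Theorem~1]{CalFound} then
determined the worst-case failure probability of every nondecreasing upper
bound over all ordered rules, a class that contains scenario programs with a
fixed tie-break. It is a crossing probability for uniform order statistics, it
is approached by linear programs, and a finite recursion computes it. With
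rational data, validity can therefore be decided by rational arithmetic. The
result extends to nested families of tests \cite{CalSim}.

For several risks, joint regions that improve on a separate assessment of each
criterion are constructed in \cite{Multi}. The projective-boundary theory of
\cite[Section~9]{CalExact} shows that the joint law of $(K_N,V_N)$ is
determined by the complexity profile $p_n(k)=\Pp\{K_n=k\}$, taken over all
sample sizes $n$. Distribution-free certification thus comes down to knowing
which profiles can occur. Structural bounds on admissible profiles, and profile
methods for several risks, are among the open problems listed in
\cite{CalExact}. The natural goal is a multi-risk counterpart of the recursion
above.

We prove that this goal cannot be reached in general. Validity of a
semialgebraic certificate is undecidable for $H\ge81$, at any fixed positive
sample sizes. For $H\ge61$ and one observation per block, it is undecidable
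even for certificates that only bound the risks from above. For $H\ge60$,
validity of a linear inequality among profile entries is undecidable. Each
statement holds over all projective boundary schemes, and also over
nondegenerate linear programs with any number of variables. The difficulty is
therefore present without nonconvexity, degeneracy or cyclic decision rules.
For $H\ge12$, we also show that some finite truncation of the set of admissible
profiles is not semialgebraic.

The mechanism is that the risk vector of one boundary can record how many other
boundaries overlap it. We arrange for some boundaries to be the edges of
bipartite graphs, and for the risks of others to be the degrees of these
graphs. Suitable degree conditions can be met only when a parameter $t$ is the
reciprocal of an integer. With nine such parameters, the worst-case problem for
a certificate encodes a Diophantine equation.

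The plan of producing integers from extremal configurations and then invoking
Hilbert's tenth problem is due to Hatami and Norine \cite{HN}, who applied it to
inequalities among graph homomorphism densities. Their theorem does not apply
directly here. A scheme comes with no underlying graph, and its profile records
only boundary sizes. The main step is to extract graphs from an arbitrary
scheme without any loss, and to show that linear programs attain the resulting
bound. The description of boundaries by set partitions comes from the theory of
violator spaces \cite{GMRS,BG}. Ordered rules on a finite list were represented
by linear programs in \cite[Theorem~3]{CalFound}, and the same paper connects
degenerate single-risk bounds with Tur\'an densities.

The result concerns exact decisions. It does not affect the known sufficient
conditions for validity, and the certificates in the proof are built for the
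reduction. We also show that the worst case of any linear function of finitely
many profile entries can be computed to any accuracy.

Section~\ref{sec:main} states the main theorem.
Sections~\ref{sec:lp}--\ref{sec:cert} contain the reduction, and
Section~\ref{sec:compute} gives the approximation result. General sample sizes
are treated in Appendix~\ref{app:general}.

\section{Setup}\label{sec:setup}

There are $H$ independent blocks. The observations in block $h$ are i.i.d.\
with law $P_h$. A data set $T$ consists of finitely many observations, possibly
none, from each block. A decision rule assigns to $T$ an acceptance set
$\Gamma_h(T)$ for each block, and a boundary map selects a subcollection
$B(T)\subseteq T$. Both are measurable and symmetric under permutations within
blocks. We say that $T$ \emph{accepts} an observation $z$ of block $h$ if
$z\in\Gamma_h(T)$, and \emph{rejects} it otherwise. The following is the
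multi-risk condition of \cite[Section~9]{CalExact}, in its almost sure form.

\begin{assumption}[Projective boundary]\label{ass}
At every vector of sample sizes, almost every data set $T$ has the following
property. A subcollection $I\subseteq T$ accepts all of $T\setminus I$ if and
only if $B(T)\subseteq I$, and in that case $B(I)=B(T)$.
\end{assumption}

A \emph{scheme} is a rule, a boundary map and laws $P_h$ that satisfy
Assumption~\ref{ass}. It remains a scheme if each $P_h$ is replaced by a law
that is absolutely continuous with respect to $P_h$. The risk vector $V(T)$ has
entries $1-P_h(\Gamma_h(T))$. For a sample with block sizes $N=(N_h)$, we write
$V_N$ for the risk vector and $K_N$ for the vector of block sizes of the
boundary. The \emph{profile} is $p_N(k)=\Pp\{K_N=k\}$.

\begin{definition}[Nondegenerate linear scenario program]
A linear scenario program minimizes a linear cost over a polytope in some
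$\mathbb R^d$, each observation adding finitely many linear inequalities. The
optimizer is assumed to exist and be unique, almost surely at every sample
size. An observation is accepted if the optimizer satisfies its inequalities.
The program is \emph{nondegenerate} if Assumption~\ref{ass} holds with $B(T)$
equal to the set of observations whose removal changes the optimizer.
\end{definition}

\begin{definition}[Certificate]
A \emph{semialgebraic certificate} at sample size $N$ is a family of sets
$\cC_k\subseteq[0,1]^H$, $0\le k\le N$, each given by a Boolean combination of
polynomial inequalities with rational coefficients. It is \emph{monotone} if
every $\cC_k$ is closed and contains, along with $v$, all $v'$ with
$0\le v'\le v$. Its \emph{failure probability} is the left side of
\eqref{eq:valid}.
\end{definition}

Call a data set $I$ a \emph{basis} if $B(I)=I$. With the convention $0^0=1$,
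put
\[
  w_{N,k}(v)=\prod_h\binom{N_h}{k_h}(1-v_h)^{N_h-k_h}.
\]
We need the following standard facts. Part (iii) is a form of the profile law
of \cite{CalExact}.

\begin{lemma}\label{lem:basic}
Every scheme has the following properties, the first two almost surely.
\begin{enumerate}[label=(\roman*)]
\item $B(T)=I$ if and only if $I$ is a basis that accepts all of
$T\setminus I$.
\item If $I\ne I'$ are bases contained in $T$, then $I$ rejects a point of
$I'\setminus I$, or $I'$ rejects a point of $I\setminus I'$.
\item For $k\le N$ and bounded measurable $f$,
\begin{equation}\label{eq:law}
  \Ee\bigl[f(V_N)\one_{\{K_N=k\}}\bigr]
  =\Ee\bigl[f(V_k)\,w_{N,k}(V_k)\one_{\{K_k=k\}}\bigr].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate from Assumption~\ref{ass}. If (ii) failed, then (i) would
give both $B(I\cup I')=I$ and $B(I\cup I')=I'$.

For (iii), suppose $B(T)=I$ and let $z$ be a fresh observation. If $T$ accepts
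$z$, then $B(T\cup\{z\})=I$, so $I$ accepts $z$. If $I$ accepts $z$, then
$B(T\cup\{z\})=I\subseteq T$ by (i), so $T$ accepts $z$. Hence $V(T)=V(I)$
almost surely. Now sum over the possible positions of $I$, and use (i) and
independence.
\end{proof}

Take $f=1$ in \eqref{eq:law} and vary $N$. The functions $w_{N,k}$, $N\ge k$,
form a basis of the polynomials over $\mathbb Q$. Hence, for every rational
polynomial $\pi$,
\begin{equation}\label{eq:linear}
  \Ee\bigl[\pi(V_k)\one_{\{K_k=k\}}\bigr]=\sum_N c_N\,p_N(k),
\end{equation}
where the sum is finite and the rational numbers $c_N$ are computable from
$\pi$ and $k$.

\section{The No-Go Theorem}\label{sec:main}

\begin{theorem}[Undecidability of exact certification]\label{thm:main}
From $H$ and a polynomial $q$ in nine variables with integer coefficients, one
can compute:
\begin{enumerate}[label=(\alph*)]
\item if $H\ge60$, a rational linear inequality among finitely many profile
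entries;
\item if $H\ge61$, a monotone semialgebraic certificate at $N=(1,\ldots,1)$ and
a rational level $\beta\in(0,1)$;
\item if $H\ge81$, for any given $N$ with positive entries, a semialgebraic
certificate at $N$ and a rational level $\beta\in(0,1)$.
\end{enumerate}
If $q$ has no zero in positive integers, then the inequality in (a), and
\eqref{eq:valid} in (b) and (c), hold for every scheme. If $q$ has such a zero,
then each of them fails for some nondegenerate linear scenario program.

Consequently, for fixed $H$ and $N$ as above, the three validity problems are
undecidable over every class of schemes that contains the nondegenerate linear
scenario programs.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:dio} converts $q$ into an extremal problem with $20$ data
blocks and $40$ types. Propositions~\ref{prop:upper} and~\ref{prop:lower}
convert that problem into the inequality \eqref{eq:ineq}, which gives (a).
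Propositions~\ref{prop:monotone} and~\ref{prop:general} give (b) and (c). The
last assertion follows from the nine unknowns theorem of Matiyasevich, proved
in \cite{Jones}: no algorithm decides whether an integer polynomial in nine
variables has a zero in positive integers.
\end{proof}

\section{Finite Boundaries and Linear Programs}\label{sec:lp}

This section supplies the programs that violate invalid certificates. Let $\cE$
be a finite set of \emph{labels}, each assigned to a block. Consider pairs
$(B,W)$ of disjoint subsets of $\cE$. A pair \emph{covers} $S\subseteq\cE$ if
$B\subseteq S$ and $S\cap W=\emptyset$. A family of pairs is an \emph{interval
partition} if every $S$ is covered exactly once. A list $(B_j,W_j)$ is
\emph{skew} if $B_j\cap W_i\ne\emptyset$ whenever $i<j$; compare \cite{Frankl}.
In a skew list, a set covered by the $j$th pair meets every earlier $W_i$, so
no set is covered twice.

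\begin{lemma}[Completion]\label{lem:complete}
Every skew list is a sublist of a skew list that is an interval partition.
\end{lemma}

\begin{proof}
For each uncovered $S$, let $j(S)$ be the first $j$ with $S\cap W_j=\emptyset$,
or $\infty$ if there is none. Insert $(S,\cE\setminus S)$ just before the pair
$j(S)$, or at the end if $j(S)=\infty$. Sets with the same $j(S)$ are inserted
in order of nondecreasing size. Every set is now covered, and it remains to
check skewness.

If the original pair $i$ precedes $S$, then $S$ meets $W_i$. If the original
pair $j$ follows $S$, we need $B_j\not\subseteq S$. For $j=j(S)$ this holds
because $S$ was uncovered. For $j>j(S)$ it holds because $B_j$ meets
$W_{j(S)}$. If an inserted $S'$ follows $S$, then either $S'$ meets $W_{j(S)}$,
or $|S'|\ge|S|$ and $S'\ne S$. In both cases $S'\not\subseteq S$.
\end{proof}

An interval partition defines a \emph{marked scheme}. An observation is a pair
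$(e,\mu)$, where the label $e$ has any prescribed law on the labels of its
block and the mark $\mu$ is independent and uniform on $(0,1)$. Given $T$, let
$(B,W)$ cover its set of labels. The boundary consists of the observation with
the largest mark for each label in $B$. An observation is rejected if its label
is in $W$, or if its label is in $B$ and its mark exceeds that largest mark.

\begin{lemma}[Realization]\label{lem:lp}
The marked scheme satisfies Assumption~\ref{ass}. If the partition can be
written as a skew list, the marked scheme is a nondegenerate linear scenario
program.
\end{lemma}

\begin{proof}
Marks are almost surely distinct. Each of the conditions ``$I$ accepts
$T\setminus I$'' and ``$B(T)\subseteq I$'' says that one pair $(B,W)$ covers
the label sets of both $I$ and $T$, and that $I$ and $T$ have the same largest
mark for each label in $B$. This proves the first claim.

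For the second, use variables $\lambda_j\ge0$ with $\sum_j\lambda_j=1$, and
$y_{j,e}\in[0,1]$ for $e\in B_j$. Minimize
\[
  \sum_j\Bigl(j\lambda_j+\frac1{|\cE|+1}\sum_{e\in B_j}y_{j,e}\Bigr).
\]
The observation $(e,\mu)$ imposes $\lambda_j\le0$ whenever $e\in W_j$, and
$y_{j,e}\ge\mu\lambda_j$ whenever $e\in B_j$. At an optimum,
$y_{j,e}=\mu_e\lambda_j$, where $\mu_e$ is the largest observed mark with label
$e$, or zero if there is none. The cost per unit of $\lambda_j$ then lies in
$[j,j+1)$. The unique optimizer therefore has $\lambda_j=1$ for the first $j$
such that $W_j$ contains no observed label. By skewness this is the covering
pair. The observations that the optimizer violates are those rejected by the
marked scheme. The observations whose removal changes it are those in the
boundary.
\end{proof}

\section{From Degree Problems to Profile Inequalities}\label{sec:degree}

\subsection{Degree Problems}

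A \emph{degree problem} has a finite set $\cD$ of \emph{data blocks} and two
disjoint nonempty finite sets, the \emph{relations} $\cR$ and the
\emph{observers} $\cO$. The elements of $\cT=\cR\cup\cO$ are called
\emph{types}, and each type $\tau$ has a scope $J_\tau\subseteq\cD$. For
$o\in\cO$ and $h\in\cD\setminus J_o$, we are given a possibly empty set
$\cR(o,h)$ of relations $\rho$ with $J_\rho\setminus J_o=\{h\}$. We say that
$o$ \emph{watches} these relations. Finally, each relation has a rational
reward $a_\rho>0$, and each observer has a rational polynomial $\varphi_o$ on
$[0,1]^{\cD\setminus J_o}$.

A \emph{configuration} consists of independent random elements $Z_h$,
$h\in\cD$, and an event $R_\rho$ determined by $Z_{J_\rho}$ for each relation.
It is \emph{finite} if every $Z_h$ takes finitely many values. Its
\emph{degrees} and its \emph{value} are
\[
  u_{o,h}=\Pp\Bigl(\bigcup_{\rho\in\cR(o,h)}R_\rho\Bigm|Z_{J_o}\Bigr),
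  \qquad
  \Phi=\sum_\rho a_\rho\Pp(R_\rho)+\sum_o\Ee\,\varphi_o(u_o),
\]
where $u_o=(u_{o,h})_h$. Let $\Phi^*$ be the supremum of $\Phi$, and let
$\Phi_0=\sum_o\varphi_o(0)$ be the value when every $R_\rho$ is empty. The
problem is \emph{flat} if $\Phi^*=\Phi_0$. It is \emph{improvable} if some
finite configuration with all degrees at most $2/3$ has $\Phi>\Phi_0$.

\begin{definition}[Normalized problem]
Put $L_{o,h}=\max|\partial_h\varphi_o|$, with extrema taken over the unit cube.
The problem is \emph{normalized} if:
\begin{enumerate}[label=(N\arabic*)]
\item $-\varphi_o\le\partial_h\varphi_o\le0$ on the cube, and
$0<\max\varphi_o\le2\min\varphi_o$;
\item $a_\rho\ge\sum L_{o,h}$, where the sum is over the pairs $(o,h)$ with
$\rho\in\cR(o,h)$ and $J_o\not\subseteq J_\rho$.
\end{enumerate}
\end{definition}

Fix a normalized problem. Give each type $\tau$ a new block, called its
\emph{tag} and also denoted by $\tau$, and put $I_\tau=J_\tau\cup\{\tau\}$. We
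consider schemes whose blocks include $\cD\cup\cT$. Define
\begin{align*}
  \chi_\rho(v)&=\prod_{h\in(\cD\setminus J_\rho)\cup\cO}(1-v_h),
  &\pi_\rho(v)&=a_\rho\bigl(1+\chi_\rho(v)\bigr),\\
  \chi_o(v)&=\prod_{\rho\text{ watched by }o}(1-v_\rho),
  &\pi_o(v)&=\tfrac12\,\varphi_o(v_{\cD\setminus J_o})\bigl(1+\chi_o(v)\bigr).
\end{align*}
On the cube, each $\pi_\tau$ is positive and nonincreasing, and it does not
depend on the coordinates in $I_\tau$.

Draw one observation $Z_h$ from each block. Let $b_\tau$ be the indicator that
$Z_{I_\tau}$ is a basis, let $V^\tau=V(Z_{I_\tau})$, and put
\[
  \cL=\sum_{\tau\in\cT}\Ee\bigl[b_\tau\pi_\tau(V^\tau)\bigr],
  \qquad a=\sum_\rho a_\rho .
\]
By \eqref{eq:linear},
\begin{equation}\label{eq:ineq}
  \cL\le a+\Phi_0
\end{equation}
is a computable rational linear inequality among profile entries. The next two
propositions show that it holds for all schemes if the problem is flat, and
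fails for a nondegenerate linear program if the problem is improvable.

\subsection{An Upper Bound for All Schemes}

\begin{proposition}\label{prop:upper}
For a normalized degree problem, every scheme satisfies $\cL\le a+\Phi^*$.
\end{proposition}

\begin{proof}
Let $s=(Z_\tau)_{\tau\in\cT}$ collect the tag observations. Define the events
\begin{align*}
  R_\rho&=\{Z_{I_\rho}\text{ is a basis and accepts }Z_o
     \text{ for all }o\in\cO\},\\
  R_\rho^-&=R_\rho\cap\{Z_{I_\rho}\text{ accepts }Z_h
     \text{ for all }h\in\cD\setminus J_\rho\},\\
  E_o&=\{Z_{I_o}\text{ is a basis and accepts }Z_\rho
     \text{ for all $\rho$ watched by }o\}.
\end{align*}
Given $s$, the event $R_\rho$ is determined by $Z_{J_\rho}$. These events thus
form a configuration, with degrees $u_{o,h}$ and value $\Phi(s)\le\Phi^*$.
Independence gives
\begin{equation}\label{eq:two}
  \Ee[b_\rho\pi_\rho(V^\rho)]\le a_\rho+a_\rho\Pp(R_\rho^-),
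  \qquad
  \Ee[b_o\pi_o(V^o)]=\tfrac12\,\Ee\bigl[\varphi_o(V^o)(b_o+\one_{E_o})\bigr],
\end{equation}
where $\varphi_o(V^o)$ uses the coordinates in $\cD\setminus J_o$.

We next compare risks with degrees. Let $\rho\in\cR(o,h)$, so that
\[
  I_\rho\setminus I_o=\{h,\rho\},\qquad
  I_o\setminus I_\rho=\{o\}\cup(J_o\setminus J_\rho).
\]
On $E_o\cap R_\rho^-$, the basis $Z_{I_\rho}$ accepts every point of
$Z_{I_o\setminus I_\rho}$, and the basis $Z_{I_o}$ accepts $Z_\rho$. By
Lemma~\ref{lem:basic}(ii), $Z_{I_o}$ must reject $Z_h$. If
$J_o\subseteq J_\rho$, the same conclusion holds on $E_o\cap R_\rho$. Condition
on $(s,Z_{J_o})$, which determines $E_o$ and $V^o$. We obtain, on $E_o$,
\[
  u_{o,h}\le V^o_h+\Delta_{o,h},\qquad
  \Delta_{o,h}=\sum_{\rho\in\cR(o,h):\,J_o\not\subseteq J_\rho}
  \Pp(R_\rho\setminus R_\rho^-\mid s,Z_{J_o}).
\]
Since $\varphi_o$ is nonincreasing, on $E_o$ we have
$\varphi_o(V^o)\le\varphi_o(u_o)+\sum_hL_{o,h}\Delta_{o,h}$. Outside $E_o$,
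condition (N1) gives $\frac12\varphi_o(V^o)\le\varphi_o(u_o)$. Summing over
observers and using (N2),
\[
  \sum_o\Ee[b_o\pi_o(V^o)]
  \le\sum_o\Ee\,\varphi_o(u_o)+\sum_\rho a_\rho\Pp(R_\rho\setminus R_\rho^-).
\]
Adding the relation terms in \eqref{eq:two} gives
$\cL\le a+\Ee\,\Phi(s)\le a+\Phi^*$.
\end{proof}

\subsection{Attainment by Linear Programs}

\begin{proposition}\label{prop:lower}
For every finite configuration of a normalized degree problem, with value
$\Phi$, some nondegenerate linear scenario program has $\cL=a+\Phi$.
\end{proposition}

\begin{proof}
The labels of a data block are the values of $Z_h$, with the law given by the
configuration. Each tag block has an arbitrary nonempty finite set of equally
likely labels. Call all these labels \emph{active}. Any further block gets a
single label, which plays no role.

For each type $\tau$ and each choice of one active label from every block of
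$I_\tau$, we list a pair $(B,W)$, where $B$ is the set of chosen labels. A pair
whose type is a relation $\rho$ is \emph{visible} if its data labels lie in
$R_\rho$, and \emph{hidden} otherwise. The set $W$ contains all the active
labels of the blocks in $I_\tau$, other than those in $B$. In addition it
contains:
\begin{enumerate}
\item for a hidden pair, the active labels of all other tags;
\item for an observer $o$, the active labels of all other tags, except those of
the relations it watches; and, in each block $h\in\cD\setminus J_o$, the labels
that together with the data labels of $B$ lie in
$\bigcup_{\rho\in\cR(o,h)}R_\rho$;
\item for a visible pair, the active labels of the tags of all other relations.
\end{enumerate}
List the hidden pairs first, then the observer pairs, then the visible pairs.

This list is skew. If two pairs have the same type, each contains a label in
the other's set $W$. If their types differ, the tag label of the later pair
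lies in the set $W$ of the earlier one, except when the earlier pair is an
observer $o$ and the later one is a visible pair of some $\rho\in\cR(o,h)$. In
that case, either the two differ in a block of $J_o\cap J_\rho$, or the later
pair's label in block $h$ lies in $W$ by item~2.

Apply Lemmas~\ref{lem:complete} and~\ref{lem:lp}. In the resulting program
$b_\tau=1$ almost surely. Visible bases have $\chi_\rho=1$, and hidden bases
have $\chi_\rho=0$. Observer bases have $\chi_o=1$ and $V^o_h=u_{o,h}$ for
$h\in\cD\setminus J_o$. Hence $\cL=a+\Phi$.
\end{proof}

\section{Encoding Diophantine Equations}\label{sec:dio}

\subsection{Degrees That Force an Integer}

Let $X,X',Y$ be independent. Let $G$ be an event determined by $(X,Y)$, and
$G'$ an event determined by $(X',Y)$. Put
\[
\begin{gathered}
  d=\Pp(G\mid X),\qquad d'=\Pp(G'\mid X'),\qquad
  e=\Pp(G\mid Y),\qquad e'=\Pp(G'\mid Y),\\
  u=\Pp(G\cup G'\mid X,X'),
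\end{gathered}
\]
and, for $t\in[0,1]$,
\begin{equation}\label{eq:D}
  D=\Ee\bigl[(d-t)^2+(d'-t)^2+(e-t)^2+(e'-t)^2+(u-t)^2(u-2t)^2\bigr].
\end{equation}
If $X,X',Y$ are uniform on $\{1,\ldots,n\}$, with $G=\{X=Y\}$ and
$G'=\{X'=Y\}$, then $D=0$ at $t=1/n$. No other positive value of $t$ allows
$D=0$.

\begin{lemma}[Integrality]\label{lem:int}
For $0<t\le1$, we have $\dist(1/t,\mathbb Z)\le39\sqrt D/t^4$.
\end{lemma}

\begin{proof}
Put $\gamma=\sqrt D$. Each of the five quantities squared in \eqref{eq:D} has
mean absolute value at most $\gamma$. Let
$c=\Pp(G\cap G'\mid X,X')=d+d'-u$. Then $\Ee c=\Ee[ee']\ge t^2-2\gamma$.
Moreover,
\[
  c(t-c)=(2t-u)(u-t)+(d+d'-2t)(u-c-t),
\]
and $|u-c-t|\le1$ because $0\le c\le u\le1$. Thus $\Ee[c(t-c)]\le3\gamma$, and
$\Ee c^2\ge t^3-5\gamma$.

Define the kernel $g=\one_G\min\{1,t/d\}\min\{1,t/e\}$, with $t/0=\infty$, and
define $g'$ in the same way. Both marginal integrals of $g$ are at most $t$, and
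\[
  \Ee[\one_G-g]\le\Ee(d-t)_++\Ee(e-t)_+\le2\gamma .
\]
The same holds for $g'$. Hence $\bar c=\Ee[gg'\mid X,X']$ satisfies
$0\le\bar c\le c$ and $\Ee[c-\bar c]\le4\gamma$. This gives
$\Ee\bar c^2\ge t^3-13\gamma$.

View $g$ and $g'$ as integral operators defined on $L^2(Y)$, and put $M=g^*g$
and $M'=g'^*g'$. Then
\[
  \Ee\bar c^2=\tr(MM')\le\max\{\tr M^2,\tr M'^2\}.
\]
By symmetry, assume $\tr M^2\ge t^3-13\gamma$. The Schur test gives
$\|g\|\le t$, and $\tr M=\Ee g^2\le t$. With $\eta=13\gamma/t^4$, the
eigenvalues $\lambda_j\in[0,1]$ of $M/t^2$ therefore satisfy
\[
  \frac1t-\eta\le\sum_j\lambda_j^2\le\sum_j\lambda_j\le\frac1t .
\]
Let $n$ be the number of eigenvalues larger than $1/2$. Then
\[
  \Bigl|n-\sum_j\lambda_j\Bigr|\le\sum_j\min\{\lambda_j,1-\lambda_j\}
  \le2\sum_j\lambda_j(1-\lambda_j)\le2\eta,
\]
so $|n-1/t|\le3\eta$.
\end{proof}

\subsection{The Degree Problem of a Polynomial}

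\begin{proposition}\label{prop:dio}
From $q\in\mathbb Z[x_1,\ldots,x_m]$ one can compute a normalized degree
problem with $|\cD|=2m+2$ and $|\cT|=4m+4$. It is flat if $q$ has no zero in
positive integers, and improvable otherwise.
\end{proposition}

\begin{proof}
\emph{The objective.} Put
\[
  F(n)=\bigl(1-q(n_1-2,\ldots,n_m-2)^2\bigr)\prod_{i=1}^m(n_i-1)(n_i-2).
\]
At a point with positive integer coordinates, $F(n)\ge1$ if all $n_i\ge3$ and
$q(n_1-2,\ldots,n_m-2)=0$. Otherwise $F(n)\le0$. Choose integers $r,A\ge1$ that
bound the degree of $F$ and the sum of the absolute values of its coefficients,
respectively. With $\sigma=t_1\cdots t_m$, define
\[
  b(t)=\frac{\sigma^{2r+6}}{(39Ar2^{r-1})^2}
  \bigl(2F(1/t_1,\ldots,1/t_m)-1\bigr).
\]
This is a rational polynomial, and it vanishes when $\sigma=0$.

The data blocks are $X$, $X'$, and $Y_i,U_i$ for $i\le m$. The relations are
$G_i$, $G_i'$ and $Q_i$, with scopes $\{X,Y_i\}$, $\{X',Y_i\}$ and $\{U_i\}$.
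We use the same letters for the variables and events of a configuration. Write
$t_i=\Pp(Q_i)$, and let $d_i,d_i',e_i,e_i',u_i,D_i$ be the quantities above for
$G_i,G_i',t_i$. There are $m+4$ observers:
\[
\begin{array}{lll}
  \text{scope}&\text{watched relations}&\text{polynomial }\psi_o\\[2pt]\hline
  \emptyset&\text{all }Q_i&b(t)\\
  \{X\}&\text{all }Q_i,G_i&-\sum_i(d_i-t_i)^2\\
  \{X'\}&\text{all }Q_i,G_i'&-\sum_i(d_i'-t_i)^2\\
  \{X,X'\}&\text{all }Q_i,G_i,G_i'&-\sum_i(u_i-t_i)^2(u_i-2t_i)^2\\
  \{Y_i\},\ i\le m&Q_i,G_i,G_i'&-(e_i-t_i)^2-(e_i'-t_i)^2
\end{array}
\]
Each $\psi_o$ is a polynomial in the degrees of its observer, and
$\sum_o\Ee\psi_o=b(t)-\sum_iD_i$.

\emph{Normalization.} Let the integer $\ell\ge1$ bound all first partial
derivatives of the $\psi_o$ in absolute value on their unit cubes. Set
$\varphi_o=C+\psi_o-\ell\xi_o$, where, in the order of the table, $\xi_o$ is
\[
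  4\sum_it_i,\quad\sum_i(t_i+d_i),\quad\sum_i(t_i+d_i'),\quad
  \sum_i(t_i+u_i),\quad t_i+e_i+e_i'+e_ie_i'.
\]
Each $\varphi_o$ is nonincreasing, so (N1) holds for a sufficiently large
computable integer $C$. Give the relations the rewards
$a_{G_i}=a_{G_i'}=3\ell$ and $a_{Q_i}=8\ell$. The sum in (N2) has one term for
$G_i$, one for $G_i'$ and four for $Q_i$. Each term is at most $2\ell$, so (N2)
holds. We have
\[
  \Ee d_i=\Ee e_i=\Pp(G_i),\qquad \Ee d_i'=\Ee e_i'=\Pp(G_i'),\qquad
  \Ee u_i=\Ee[e_i+e_i'-e_ie_i'].
\]
The rewards therefore cancel the terms $\ell\,\Ee\xi_o$ exactly, and
\begin{equation}\label{eq:Phi}
  \Phi=(m+4)C+b(t)-\sum_iD_i .
\end{equation}
In particular, $\Phi_0=(m+4)C$.

\emph{The case without a zero.} We must show that $b(t)\le\sum_iD_i$, and we
may assume $\sigma>0$. Let $n_i\ge1$ be an integer nearest to $1/t_i$, and put
$\delta=\max_i|n_i-1/t_i|$. All the numbers $n_i$ and $1/t_i$ are at most
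$2/\sigma$. Since $F(n)\le0$, the mean value theorem gives
\[
  F(1/t_1,\ldots,1/t_m)\le x:=Ar(2/\sigma)^{r-1}\delta .
\]
From $2x-1\le x^2$ we get $b(t)\le\sigma^8\delta^2/39^2$. By
Lemma~\ref{lem:int}, this is at most $D_i$ for an index $i$ attaining $\delta$.
The problem is flat.

\emph{The case with a zero.} Choose integers $n_i\ge3$ with $F(n)\ge1$. Let
$X,X'$ be uniform on $\prod_i\{1,\ldots,n_i\}$, and let $Y_i,U_i$ be uniform on
$\{1,\ldots,n_i\}$. Take $G_i=\{X_i=Y_i\}$, $G_i'=\{X_i'=Y_i\}$ and
$Q_i=\{U_i=1\}$. Then $t_i=1/n_i$, $D_i=0$ and $b(t)>0$. All degrees are at
most $2/3$, so the problem is improvable.
\end{proof}

\section{From Profile Inequalities to PAC Certificates}\label{sec:cert}

It remains to express the weights $\pi_\tau$ as probabilities of failure.
Suppose a certificate can fail at complexity $k$ only where
$w_{N,k}(v)<g(v)$, for some bounded $g\ge0$. By \eqref{eq:law},
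\begin{equation}\label{eq:weight}
  \Pp\{K_N=k,\ V_N\notin\cC_k\}\le\Ee\bigl[g(V_k)\one_{\{K_k=k\}}\bigr].
\end{equation}
We add one block, numbered $0$, whose risk a program can tune to bring
$w_{N,k}$ just below $g$. There is one obstacle. In
Proposition~\ref{prop:lower} some bases reject an entire tag block, so their
weight $w_{N,k}$ is zero. We therefore use only half of each tag block, and we
reward the empty basis for enforcing this restriction.

\begin{proposition}[Monotone certificates]\label{prop:monotone}
Let $H\ge|\cD|+|\cT|+1$ and $N=(1,\ldots,1)$. From a normalized degree problem
one can compute a monotone semialgebraic certificate and a rational
$\beta\in(0,1)$ with the following properties. If the problem is flat,
\eqref{eq:valid} holds for every scheme. If it is improvable, \eqref{eq:valid}
fails for a nondegenerate linear scenario program.
\end{proposition}

\begin{proof}
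\emph{The certificate.} Obtain $\hat v$ from $v$ by replacing each tag
coordinate $v_\tau$ with $\min\{1,2v_\tau\}$, and put
$g_\tau(v)=\pi_\tau(\hat v)$ for $\tau\in\cT$. Define
\[
  \Lambda=(|\cD|+1)\sum_\tau\pi_\tau(0),\qquad
  \chi_\emptyset(v)=\prod_{h\in\cD}(1-v_h)\prod_{\tau\in\cT}\min\{1,2-2v_\tau\},
\]
and let $g_\emptyset=\Lambda(1+\chi_\emptyset)$ and $I_\emptyset=\emptyset$.
Put
\[
  \kappa=\frac{3^{-H}}{4\Lambda},\qquad
  \beta=\kappa\Bigl(2\Lambda+\frac{a+\Phi_0}2\Bigr).
\]
Since $0<a+\Phi_0\le\Lambda$, we have $0<\beta<1$. If $k$ is the indicator
vector of $I_\tau$ for some $\tau\in\cT\cup\{\emptyset\}$, let
\begin{equation}\label{eq:cert}
  \cC_k=\Bigl\{v:\prod_{h\notin I_\tau}(1-v_h)\ge\kappa g_\tau(v)\Bigr\}.
\end{equation}
For all other $k$, let $\cC_k=[0,1]^H$.

These sets are closed and semialgebraic. Each $g_\tau$ is positive, Lipschitz,
and independent of the coordinates in $I_\tau$. For monotonicity it thus
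suffices that $(1-v_h)|\partial_hg_\tau|\le g_\tau$ wherever the derivative
exists, since $g_\tau/\prod_{h\notin I_\tau}(1-v_h)$ is then nondecreasing. For
the data coordinates of an observer, this follows from (N1). In every other
coordinate $x$, the function is locally proportional to $1+c(1-x)$ with
$c\ge0$, or to $1+c(1-2x)$ with $0\le c\le1$. Both satisfy the inequality.

\emph{Validity in the flat case.} Take any scheme. Let $v=V(\emptyset)$, which
is deterministic, and put $\delta=1-\chi_\emptyset(v)$. Then $v_h\le\delta$ for
$h\in\cD$, and $(v_\tau-\frac12)_+\le\delta$ for $\tau\in\cT$. By
\eqref{eq:weight}, the failure probability is at most
\begin{equation}\label{eq:fail}
  \kappa\Bigl(\Lambda(2-\delta)+\sum_{\tau\in\cT}\Ee[b_\tau g_\tau(V^\tau)]\Bigr).
\end{equation}

Let $A_\tau$ be the part of tag block $\tau$ that the empty data set rejects.
Define a function $\alpha_\tau$ on this block, with values in $[0,1]$ and mean
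$1/2$, as follows. If $v_\tau\ge\frac12$, take
$\alpha_\tau=\one_{A_\tau}/(2v_\tau)$. Otherwise take $\alpha_\tau=1$ on
$A_\tau$ and a suitable constant elsewhere. In both cases
$\Ee[\one_{A_\tau}(1-\alpha_\tau)]=(v_\tau-\frac12)_+$. By
Lemma~\ref{lem:basic}(ii), a nonempty basis contains a point rejected by the
empty data set. Hence
\[
  \Ee[b_\tau(1-\alpha_\tau(Z_\tau))]
  \le(v_\tau-\tfrac12)_++\sum_{h\in J_\tau}v_h\le(|\cD|+1)\delta .
\]

Replace each tag law $P_\tau$ by $2\alpha_\tau P_\tau$, and mark the quantities
of the new scheme with a tilde. The densities are at most $2$ and $\pi_\tau$ is
nonincreasing, so $g_\tau(V^\tau)\le\pi_\tau(\widetilde V^\tau)$. Since
$I_\tau$ contains exactly one tag,
\[
  \sum_\tau\Ee[b_\tau g_\tau(V^\tau)]
  \le\sum_\tau\Ee\bigl[\alpha_\tau(Z_\tau)b_\tau\pi_\tau(\widetilde V^\tau)\bigr]
     +\Lambda\delta
  =\tfrac12\widetilde\cL+\Lambda\delta .
\]
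Proposition~\ref{prop:upper} gives $\widetilde\cL\le a+\Phi_0$. Thus
\eqref{eq:fail} is at most $\beta$.

\emph{Failure in the improvable case.} Take a finite configuration with
$\Phi>\Phi_0$ and degrees at most $2/3$, together with the skew list in the
proof of Proposition~\ref{prop:lower}. Add to each tag block an \emph{idle}
label of probability $1/2$, which appears in no listed pair. Put at the head of
the list a pair with $B=\emptyset$, whose set $W$ consists of all active tag
labels. The list remains skew.

For each listed pair, the risks outside $I_\tau$ are the probabilities of $W$
in those blocks, and they are at most $2/3$. The product in \eqref{eq:cert} is
therefore at least $3^{-H}$, which exceeds $\kappa g_\tau$. Fix
$\eta\in(0,1)$. Let block $0$ be uniform on $(0,1)$, and add to each $W$ an
initial interval of this block, chosen so that the product equals
$(1-\eta)\kappa g_\tau$. This leaves $g_\tau$ unchanged. The endpoints of the
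intervals divide block $0$ into finitely many labels.

Apply Lemmas~\ref{lem:complete} and~\ref{lem:lp}. The certificate fails at
every listed basis. The empty basis has $g_\emptyset=2\Lambda$. The data set
$Z_{I_\tau}$ is a listed basis when its tag is active, which has probability
$1/2$, and $g_\tau$ then equals the value of $\pi_\tau$ in
Proposition~\ref{prop:lower}. By \eqref{eq:law}, the failure probability is at
least
\[
  (1-\eta)\kappa\Bigl(2\Lambda+\frac{a+\Phi}2\Bigr),
\]
which exceeds $\beta$ for small $\eta$.
\end{proof}

\section{What Can Be Computed About Profiles}\label{sec:compute}

The \emph{table of order $M$} of a scheme is the finite array $(p_n(k))$ with
$0\le k\le n\le(M,\ldots,M)$. We first show that such tables need not have a
finite algebraic description, whether or not one could compute it.

\begin{corollary}[No semialgebraic description]\label{cor:semi}
Let $H\ge12$. There is an $M$ such that neither the set of tables of order $M$
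of all schemes, nor its closed convex hull, is semialgebraic. The same holds
for nondegenerate linear scenario programs.
\end{corollary}

\begin{proof}
Use the construction of Proposition~\ref{prop:dio} with $m=1$, so that
$|\cD|+|\cT|=12$. Replace $b(t)$ by $-(t-s)^2$ for a real parameter
$s\in(0,1]$, and choose $\ell$ and $C$ independently of $s$. The resulting
functional $\cL_s$ is linear in a table of fixed order, with coefficients
polynomial in $s$. By \eqref{eq:Phi}, $\Phi=5C-(t-s)^2-D$.

Propositions~\ref{prop:upper} and~\ref{prop:lower} do not use rationality. If
$1/s$ is an integer, they give $\sup\cL_s=a+5C$ over either class. Otherwise,
Lemma~\ref{lem:int} bounds $D$ away from zero for $t$ near $s$, and
$\sup\cL_s<a+5C$. If the set of tables or its closed convex hull were
semialgebraic, the Tarski--Seidenberg theorem would make
\[
  \{s\in(0,1]:\sup\cL_s=a+5C\}=\{1,\tfrac12,\tfrac13,\ldots\}
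\]
a finite union of points and intervals, which it is not.
\end{proof}

In particular, no finite system of linear or semidefinite moment constraints
describes these tables, even with auxiliary variables.

Approximation is nevertheless possible. Fix $r\ge M$ and take $r$ labels in
each block. The table of an interval partition records, for each $n$ and $k$,
the fraction of label sets with block sizes $n$ whose covering pair has a set
$B$ with block sizes $k$. Let $\mathcal P_r$ be the convex hull of these
finitely many rational tables.

\begin{theorem}[Polyhedral approximation]\label{thm:approx}
For all $H,M\ge1$ and $r\ge M$, the table of order $M$ of every scheme lies in
$\mathcal P_r$. Every vertex of $\mathcal P_r$ is within $HM^2/(2r)$, entry by
entry, of the table of a scheme. Both statements hold for nondegenerate linear
scenario programs if only partitions that admit a skew listing are used.
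\end{theorem}

\begin{proof}
Draw $r$ observations from each block and use their positions as labels. Pair
each basis $I$ in this sample with the points outside $I$ that it rejects. By
Lemma~\ref{lem:basic}(i), these pairs almost surely form an interval partition.
The expectation of its table is the table of the scheme, which therefore lies
in $\mathcal P_r$.

For a linear program, list the bases by nondecreasing optimal cost. Suppose a
later basis $I'$ contained no point rejected by $I$. The optimizer of $I$ would
then be feasible, and hence optimal, for $I'$. By uniqueness the two optimizers
would agree, contradicting Lemma~\ref{lem:basic}(ii). The list is thus skew.

Conversely, apply Lemma~\ref{lem:lp} to a partition, with uniform labels. The
sampled labels are distinct except with probability at most $H\binom M2/r$.
Given that they are distinct, they form a uniformly chosen label set with the
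prescribed block sizes. This proves the bound.
\end{proof}

\begin{corollary}\label{cor:re}
Over all schemes, or over nondegenerate linear scenario programs, the supremum
of a rational linear function of finitely many profile entries can be computed
to any prescribed accuracy. For $H\ge60$, however, no algorithm lists exactly
the valid rational inequalities $\sum c_{n,k}\,p_n(k)\le c$.
\end{corollary}

\begin{proof}
The maximum over the polytope in Theorem~\ref{thm:approx} is an upper bound for
the supremum, with error at most $HM^2\sum|c_{n,k}|/(2r)$. It follows that the
invalid inequalities can be listed. If the valid ones could be listed too,
validity would be decidable, contrary to Theorem~\ref{thm:main}(a).
\end{proof}

\section{Conclusions}

The profile law determines the joint distribution of risks and complexities of
any given projective boundary scheme. For sufficiently many risks, the passage
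from this law to the exact worst case over all schemes, or over nondegenerate
linear programs, contains Hilbert's tenth problem. Any sound and effective
collection of structural bounds then misses some valid profile inequality. The
worst case of a linear profile functional can still be approximated, although
the polytopes of Theorem~\ref{thm:approx} are far too large for practical use.

The numbers of risks in Theorem~\ref{thm:main} have not been optimized, and the
argument does not settle the case of two or three risks. It also leaves open
programs of bounded dimension, classes that include degenerate rules, and
monotone certificates at a fixed large sample size. Exact results may well
exist for special families, such as bounds on a sum of risks.

\appendix
\section{Certificates at Arbitrary Sample Sizes}\label{app:general}

When $N_h>1$, the weight $w_{N,k}$ also depends on the risks in the blocks that
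a basis occupies. We must then restrict each data block to one half of its mass
as well. This is enforced by an additional \emph{guard} block $h^*$ for each
$h\in\cD$.

\begin{proposition}\label{prop:general}
Let $H\ge2|\cD|+|\cT|+1$, and let all $N_h\ge1$. From a normalized degree
problem one can compute a semialgebraic certificate at $N$ and a rational
$\beta\in(0,1)$ with the following properties. If the problem is flat,
\eqref{eq:valid} holds for every scheme. If it is improvable, \eqref{eq:valid}
fails for a nondegenerate linear scenario program.
\end{proposition}

\begin{proof}
\emph{The certificate.} Let $\hat v_h=\min\{1,2v_h\}$ for all $h$, and put
\[
  g_\tau(v)=2^{|I_\tau|}\pi_\tau(\hat v),\qquad
  \Lambda_1=\sum_{\tau\in\cT}g_\tau(0),\qquad
  \Lambda_2=(2|\cD|+1)\Lambda_1 .
\]
With $|N|=\sum_hN_h$, let
\[
  \kappa=\frac{2^{-|N|}}{4\Lambda_2},\qquad
  \beta=\kappa\bigl(\Lambda_2+|\cD|\Lambda_1+a+\Phi_0\bigr).
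\]
Since $0<a+\Phi_0\le\Lambda_1$, we have $0<\beta<1$. A basis with one
observation in each of the blocks shown below, and no other, is
\emph{qualified} if its risk vector satisfies the stated equalities.
\[
\begin{array}{lll}
  \text{blocks}&\text{equalities}&\text{weight }g\\[2pt]\hline
  \emptyset&v_j=0\text{ on data blocks},\ v_j=\tfrac12\text{ on tags and guards}
     &\Lambda_2\\
  \{h^*\}&v_h=\tfrac12,\ v_j=0\text{ for }j\in\cD\setminus\{h\},\
     v_\tau=0\text{ if }h\in J_\tau&2\Lambda_1\\
  I_\tau&v_{h^*}=0\text{ for }h\in J_\tau&g_\tau(v)
\end{array}
\]
For each of these complexity vectors $k$, the complement of $\cC_k$ consists of
the $v$ that satisfy the equalities and $w_{N,k}(v)<\kappa g(v)$. For all other
$k$, let $\cC_k=[0,1]^H$.

\emph{Validity in the flat case.} By \eqref{eq:weight}, the failure probability
is at most $\kappa\Sigma$, where $\Sigma$ is the sum of the expected weights of
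qualified bases over all these $k$. If the empty basis is not qualified, then
$\Sigma\le2|\cD|\Lambda_1+\Lambda_1=\Lambda_2$, and we are done.

Assume that it is qualified. Every nonempty basis contains a point rejected by
the empty one. Hence an observation of a guard block is a basis with
probability at most $1/2$, and each guard block contributes at most
$\Lambda_1$. Likewise, the tag of a basis of type $\tau$ lies almost surely in
the set $A_\tau$ rejected by the empty basis, and $P_\tau(A_\tau)=1/2$. If the
qualified bases in some guard block have probability zero, then
$\Sigma\le\Lambda_2+(|\cD|-1)\Lambda_1+\Lambda_1$, and we are again done.

Otherwise, fix $h\in\cD$. A qualified basis of a type $\tau$ with $h\in J_\tau$
accepts almost every observation of block $h^*$. By Fubini's theorem and
Lemma~\ref{lem:basic}(ii), there is a qualified basis $\{z\}$ in block $h^*$
that rejects a point of almost every qualified basis of each such type. Its
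risks vanish on $I_\tau\setminus\{h\}$, so the rejected point is almost surely
the one in block $h$. Let $A_h$ be the part of block $h$ that $\{z\}$ rejects.
It has probability $1/2$.

Thus almost every qualified basis of type $\tau$ lies in
$\prod_{j\in I_\tau}A_j$. Condition $P_j$ on $A_j$ for every $j\in\cD\cup\cT$,
and mark the new scheme with a tilde. Risks at most double, so
$g_\tau(V^\tau)\le2^{|I_\tau|}\pi_\tau(\widetilde V^\tau)$. The types in $\cT$
therefore contribute at most $\widetilde\cL$ to $\Sigma$. By
Proposition~\ref{prop:upper}, $\widetilde\cL\le a+\Phi_0$, and so
$\kappa\Sigma\le\beta$.

\emph{Failure in the improvable case.} Start from the list in the proof of
Proposition~\ref{prop:lower}, for a finite configuration with $\Phi>\Phi_0$.
Give each guard block finitely many active labels. Add an idle label of
probability $1/2$ to every data, tag and guard block, halving the other
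probabilities. Put at the head of the list the pair with $B=\emptyset$, whose
set $W$ consists of all active tag and guard labels. Follow it with one pair
for each active label of each guard block $h^*$. Here $B$ is that label alone,
and $W$ consists of all other active guard labels, the active labels of block
$h$, and the active labels of the tags $\tau$ with $h\notin J_\tau$.

The list is skew. In the marked scheme of its completion, all listed bases are
qualified and all their risks are at most $1/2$. Hence
$w_{N,k}\ge2^{-|N|}>\kappa g$. The weight $w_{N,k}$ depends on the marks only
through the risks in the blocks that the basis occupies. Each of those risks
differs from $1/2$ by at most the probability of one active label.

Fix $\eta\in(0,\frac12)$. Before forming the list, split every active label
into many equally likely copies, which changes neither the degrees nor $\Phi$.
We can then add initial intervals of block $0$ to the sets $W$, as in
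Proposition~\ref{prop:monotone}, so that
\[
  (1-2\eta)\kappa g\le w_{N,k}\le(1-\eta)\kappa g
\]
at every listed basis, whatever its marks. Apply Lemmas~\ref{lem:complete}
and~\ref{lem:lp}. A guard observation is a listed basis with probability $1/2$,
and $Z_{I_\tau}$ is one with probability $2^{-|I_\tau|}$. By \eqref{eq:law},
the failure probability is at least
\[
  (1-2\eta)\kappa\bigl(\Lambda_2+|\cD|\Lambda_1+a+\Phi\bigr),
\]
which exceeds $\beta$ for small $\eta$.
\end{proof}

\end{document}
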